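# Painlevé–Kuratowski Lower Convergence for Set-Valued Weak Vector Variational Inequalities: When the Gap Function Hypothesis Can Be Removed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Li and Teo proved lower convergence of the solution sets of perturbed set-valued weak vector variational inequalities under a hypothesis $(H_g)$ that involves the unknown perturbed solution sets. We determine when this hypothesis can be removed. In our perturbations, the feasible sets converge in the Hausdorff distance and need not be convex, and the operators inner converge continuously. For a continuous compact-valued operator on a compact subset of a Banach space, the solutions that survive all perturbations are exactly the limits of *sharp* solutions. In Euclidean spaces with a pointed cone, suppose that the operator and its perturbations are also convex-valued. The surviving solutions are then exactly the limits of *firm* solutions, which are described by a rank condition and a second-order test. The necessity part of this second result uses a regularity condition on the values, which holds for componentwise set-valued operators and cannot be omitted. Sharp and firm solutions are approximated at the optimal orders $1$ and $1/2$, respectively.

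## 1. Introduction

Vector variational inequalities go back to Giannessi [1], and the behavior of their solutions under perturbation has been studied extensively. Upper convergence of the solution sets usually follows by passing to the limit in the inequality. Lower convergence is harder, because a perturbed solution must be produced near each given solution.

One approach uses linear scalarization. In [2], Cheng and Zhu obtained lower semicontinuity of the solution map in this way. Related Painlevé–Kuratowski results for vector equilibrium problems are given in [3, 4]. In [5], Wong proved lower semicontinuity under monotonicity or degree conditions.

A second approach, which needs no convexity, uses gap functions. In [6], Li and Chen adapted a hypothesis of Zhao [7] to weak vector variational inequalities. In [8, Theorem 4.5], Fang, Li and Teo proved lower convergence for sequences of set-valued problems under such a hypothesis, called $(H_g)$. Zhong and Huang [9] and Anh et al. [10] later showed that, under suitable continuity and compactness assumptions, hypotheses of this type are also necessary.

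However, $(H_g)$ refers to the solution sets of the perturbed problems and must be checked again for each perturbation. The equivalences in [9, 10] therefore do not tell us, from the limit problem alone, whether its solutions are stable.

In this paper, we answer that question for the perturbations considered in [8], and then for the convex-valued ones among them.

* In Banach spaces, every limit of sharp solutions belongs to the lower limit of the solution sets. No compactness, semicontinuity or gap function hypothesis is needed. For bounded feasible sets, a local form of $(H_g)$ at the remaining solutions is necessary and sufficient for lower convergence. This contains [8, Theorem 4.5]; see Theorem 4.4.
* If the feasible set is compact and the operator is continuous and compact-valued, a single perturbation destroys all the remaining solutions at once. Thus $(H_g)$ can be removed exactly when the sharp solutions are dense; see Theorem 4.6(a).
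* Sharp solutions exist only if $\dim Y\ge\dim X$. Convex values change this, because they leave room to adjust the operator to the perturbed set. For compact feasible sets in Euclidean spaces, firm solutions survive all convex-valued perturbations, and they can exist with any number of criteria. For continuous operators with regular compact convex values, no points other than their limits survive; see Theorem 4.6(b). This second-order characterization is the principal result.

The converse statements use nonconvex feasible sets, as [8] permits. We claim no converse when the perturbed feasible sets are required to be convex.

Several ingredients have earlier sources. Bednarczuk [11, 12] used strengthened forms of efficiency, including sharp efficiency, to obtain stability in vector optimization and vector equilibrium problems. Xiang and Zhou [13] studied the efficient solutions that survive all perturbations of the objective. Our second-order inequality is modeled on the classical sufficient conditions for Pareto optima [14], and deriving a square-root estimate from quadratic growth is standard [15]. Lemma 4.1 uses the Bishop–Phelps cone argument in Ekeland's form [16]. To our knowledge, the two characterizations and the constructions proving their necessity are new.

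Section 2 introduces the problems and the two kinds of solutions. Section 3 constructs perturbations for which the upper limit of the solution sets is as small as possible. Section 4 establishes lower convergence and the characterizations, and gives examples.

## 2. Preliminaries

Let $X\ne\{0\}$ and $Y$ be real Banach spaces, and let $C\ne Y$ be a closed convex cone in $Y$ with nonempty interior. We write $tv$ for the value of $t\in L(X,Y)$ at $v$. Let $K,K_n\subset X$ be nonempty closed sets, and let $T:K\to2^{L(X,Y)}$ and $T_n:K_n\to 2^{L(X,Y)}$ have nonempty values. The solution set of the set-valued weak vector variational inequality is

$$I(T)=\{x\in K\mid \exists t\in T(x):\ t(y-x)\notin-\operatorname{int}C\quad\forall y\in K\}. \tag{2.1}$$

The set $I(T_n)$ is defined in the same way from $T_n$ and $K_n$. More generally, for $M\subset L(X,Y)$ and $A\subset X$, we say that $a$ *solves* $(M,A)$ *with* $t\in M$ if $t(y-a)\notin-\operatorname{int}C$ for all $y\in A$.

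We denote open and closed balls by $B(x,r)$ and $\bar B(x,r)$, and the Hausdorff distance by $H$. Put $h_n=H(K_n,K)$ and $U(A,\varepsilon)=\{x\mid d(x,A)<\varepsilon\}$, with $d(x,\emptyset)=\infty$. The Painlevé–Kuratowski limits of a sequence of sets are

$$\liminf_n A_n=\{x\mid d(x,A_n)\to0\},\qquad \limsup_n A_n=\{x\mid \liminf_n d(x,A_n)=0\}.$$

Both are closed. If both equal $A$, we write $A_n\xrightarrow{\rm P.K.}A$.

Fix $e\in\operatorname{int}C$, scaled so that $\bar B(e,1)\subset C$. For $\ell\in X^*$, let $e\otimes\ell$ be the operator $v\mapsto\ell(v)e$.

**Proposition 2.1** (see [17]). *The function $\xi(y)=\min\{r\in\mathbb R\mid y\in re-C\}$ is sublinear and satisfies $\xi(y+re)=\xi(y)+r$. Moreover, $\xi(y)<0$ if and only if $y\in-\operatorname{int}C$, and $\xi(y)\le0$ if and only if $y\in-C$.*

Our scaling gives $\xi(y)\le\|y\|$, so $\xi$ is $1$-Lipschitz.

**Definition 2.2.** The sequence $(T_n,K_n)$ is an *admissible perturbation* if $h_n\to0$ and

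$$T(x)\subset\liminf_nT_n(x_n)\quad\text{whenever }x_n\in K_n,\ x_n\to x. \tag{2.2}$$

It is *convex-valued* if all values of all $T_n$ are convex. It is *finite* if each $K_n$ is finite, each $T_n$ is compact-valued, and $H(T_n(x_n),T(x))\to0$ for the sequences in (2.2).

Define the gap functions

$$g_n(x)=\sup_{t\in T_n(x)}\ \inf_{y\in K_n}\xi(t(y-x))\le0,\qquad x\in K_n.$$

The hypothesis of [8] is as follows.

$(H_g)$: For every $\varepsilon>0$ there are $\alpha>0$ and $\bar n$ such that $g_n\le-\alpha$ on $K_n\setminus U(I(T_n),\varepsilon)$ for all $n>\bar n$.

We say that $(H_g)$ holds *locally at $x$* if, for every $\varepsilon>0$, there are $\alpha,r>0$ and $\bar n$ for which this inequality holds at those points of $K_n\setminus U(I(T_n),\varepsilon)$ that lie in $B(x,r)$.

**Theorem 2.3** (see [8, Theorem 4.5]). *Suppose that $K$, $K_n$ and $\bigcup_nK_n$ are compact, $K_n\xrightarrow{\rm P.K.}K$, the maps $T,T_n$ are compact-valued and outer semicontinuous, and all solution sets are nonempty. If (2.2) and $(H_g)$ hold, then $I(T)\subset\liminf_nI(T_n)$.*

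Within a compact set, Painlevé–Kuratowski convergence is Hausdorff convergence. Hence the perturbations in Theorem 2.3 are admissible.

**Definition 2.4.** A point $x\in K$ is a *sharp solution* if there are $t\in T(x)$, $\ell\in X^*$ and $c>0$ such that

$$\xi(t(y-x))\ge c\|y-x\|\quad\forall y\in K, \tag{2.3}$$

$$\max\{\xi(tv),\ell(v)\}\ge c\|v\|\quad\forall v\in X. \tag{2.4}$$

The set of sharp solutions is denoted by $S(T)$.

Applying (2.4) to $\pm v$ shows that $t$ is injective. Conversely, if $X$ and $Y$ are finite-dimensional and $C$ is pointed, every injective $t$ satisfies (2.4) for some $c$. Indeed, take $\ell=-\mu\circ t$ with $\mu$ in the interior of the dual cone $C^*$, and use compactness of the unit sphere.

By the *Euclidean case* we mean that $X=\mathbb R^d$ and $Y=\mathbb R^m$ have their Euclidean norms, $C$ is pointed, $K$ is compact, and $T$ has compact convex values. Operators are then $m\times d$ matrices, and $\operatorname{int}C^*\neq\emptyset$. For a compact convex set $M$ of matrices, $t$ in its relative interior $\operatorname{ri}M$, and $\lambda\in\operatorname{int}C^*$, put

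$$\ker M=\bigcap_{s\in M}\ker s,\qquad N(M,t,\lambda)=\{v\in\ker t\mid\langle\lambda,sv\rangle=0\ \ \forall s\in M\}.$$

**Definition 2.5.** In the Euclidean case, $x\in K$ is a *firm solution* if there are $t\in\operatorname{ri}T(x)$ and $\lambda\in\operatorname{int}C^*$ such that

$$N(T(x),t,\lambda)=\{0\} \tag{2.5}$$

and one of the following conditions holds:

(F1) $t^\top\lambda=0$;

(F2) $t(y-x)\notin-C$ for all $y\in K\setminus\{x\}$, and there are $\beta,\kappa>0$ such that

$$\langle\lambda,t(y-x)\rangle+\beta\|t(y-x)\|^2\ge\kappa\|y-x\|^2\quad\text{for all }y\in K\text{ near }x. \tag{2.6}$$

The set of firm solutions is denoted by $F(T)$.

Both $S(T)$ and $F(T)$ are subsets of $I(T)$, and both depend only on the limit problem.

**Definition 2.6.** A compact convex set $M$ of matrices is *regular* if $N(M,t,\lambda)=\ker M$ for all $t\in\operatorname{ri}M$ and $\lambda\in\operatorname{int}C^*$.

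**Proposition 2.7.** *A nonempty compact convex set $M$ is regular in each of the following cases:*

(i) *$M$ is a singleton;*

(ii) *$M$ has nonempty interior;*

(iii) *$C=\mathbb R^m_+$ and $M=M^1\times\dots\times M^m$, where $M^i\subset\mathbb R^d$ is the set of possible $i$th rows.*

*Proof.* The inclusion $\ker M\subset N(M,t,\lambda)$ always holds, and (i) is immediate. Let $v\in N(M,t,\lambda)$. In case (ii), the functional $s\mapsto\langle\lambda,sv\rangle$ vanishes on an open set, so $v=0$. In case (iii), replace the $i$th row of $t$ by any $s^i\in M^i$. This gives $\lambda_i\langle s^i,v\rangle=0$, so $v\in\ker M$. □

Case (iii) covers all scalar problems and the usual componentwise set-valued problems. There, (2.5) says simply that $M^1\cup\dots\cup M^m$ spans $\mathbb R^d$, where $M=T(x)$.

## 3. Painlevé–Kuratowski upper convergence of the solution sets

In this section, we construct perturbations whose solutions accumulate only at limits of sharp or firm solutions. We assume throughout the section that

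(A) $K$ is compact, and $T$ is compact-valued and continuous in the Hausdorff distance.

In particular, $T(K)$ is compact.

**Lemma 3.1.** *Let $Z\subset K$. Suppose that for each $\varepsilon>0$ there is a compact set $\hat K$ with $H(\hat K,K)\le\varepsilon$, and that each $a\in\hat K$ is assigned a point $z_a\in K$ and a compact set $M_a$ such that*

(i) *$\|a-z_a\|\le\varepsilon$ and $H(M_a,T(z_a))\le\varepsilon$;*

(ii) *if $a$ solves $(M_a,\hat K)$, then $z_a\in Z$.*

*Then there is a finite admissible perturbation, with values among the sets $M_a$, such that $\limsup_nI(T_n)\subset\operatorname{cl}Z$.*

*Proof.* Take $\varepsilon=1/n$, and let $A=\{a\in\hat K\mid d(a,Z)\ge2\varepsilon\}$. No $a\in A$ solves $(M_a,\hat K)$. By compactness of $M_a$, there is a finite set $G_a\subset\hat K$ such that

$$\max_{t\in M_a}\min_{y\in G_a}\xi(t(y-p))<0 \tag{3.1}$$

for $p=a$. By continuity, (3.1) holds for all $p$ in an open ball $V_a$ about $a$ of radius less than $\varepsilon$.

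Cover the compact set $A$ by $V_{a_1},\dots,V_{a_k}$. Let $K_n$ be the union of $G_{a_1},\dots,G_{a_k}$ and a finite $\varepsilon$-net of $\hat K$. For $p\in K_n\cap A$, put $T_n(p)=M_{a_j}$ for some $j$ with $p\in V_{a_j}$. For $p\in K_n\setminus A$, put $T_n(p)=M_p$.

By (3.1), $I(T_n)\subset U(Z,2/n)$. Moreover, $h_n\le2/n$, and each $T_n(p)$ is within $1/n$ of some $T(z)$ with $\|z-p\|\le2/n$. The conclusion follows from the continuity of $T$. □

**Lemma 3.2.** *Suppose that $t\in L(X,Y)$ satisfies (2.4) for no pair $(\ell,c)$, and let $\eta>0$. Then there is a nonempty finite set $\Pi\subset X$ such that*

$$\forall p\in\Pi\ \ \exists p'\in\Pi:\quad\xi(t(p'-p))<\eta\|p'-p\|. \tag{3.2}$$

*Proof.* The set $O=\{v\mid\xi(tv)<\eta\|v\|\}$ is open and invariant under positive scaling. It is nonempty, since otherwise (2.4) holds with $\ell=0$.

Suppose that $0\notin\operatorname{conv}O$. Then some $\ell\in X^*$ of norm one is nonnegative on $O$. Put $r=\eta/(2\eta+2\|t\|)$. If $\|v\|=1$, $\xi(tv)<\eta/2$ and $\|w\|\le r$, then

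$$\xi(t(v+w))<\eta/2+r\|t\|=\eta(1-r)\le\eta\|v+w\|.$$

Thus $\bar B(v,r)\subset O$, and $\ell(v)\ge r$. This gives (2.4) with $c=\min\{\eta/2,r\}$, a contradiction.

Hence $v_1+\dots+v_k=0$ for some $v_j\in O$. The set of partial sums of this sum satisfies (3.2). □

**Theorem 3.3.** *Suppose that (A) holds. Then there is a finite admissible perturbation such that $\limsup_nI(T_n)\subset\operatorname{cl}S(T)$. It can be chosen single-valued if $T$ is single-valued.*

*Proof.* Fix $\varepsilon>0$ and put $\eta=\varepsilon/(2\|e\|)$. Let $\mathcal T$ be the set of $t\in T(K)$ that satisfy (2.4) for no $(\ell,c)$. Since $\xi$ is Lipschitz, $\mathcal T$ is closed, and hence compact.

For a fixed finite set $\Pi$, property (3.2) is open in $t$ and is unaffected by positive scaling of $\Pi$. By Lemma 3.2, there are finite sets $\Pi_1,\dots,\Pi_k$ such that each $t\in\mathcal T$ satisfies (3.2) with some $\Pi_j$. Scale them so that their sum lies in $\bar B(0,\varepsilon)$, and put

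$$\hat K=K+\Pi_1+\dots+\Pi_k.$$

If $\mathcal T$ is empty, put $\hat K=K$. For each $a\in\hat K$, fix a representation $a=z_a+p_1+\dots+p_k$. If $z_a\in S(T)$, let $M_a=T(z_a)$.

Now let $z_a\notin S(T)$ and $t\in T(z_a)$. We claim that some $y\in\hat K$ satisfies

$$\xi(t(y-a))<\eta\|y-a\|. \tag{3.3}$$

If $t\in\mathcal T$, replace the appropriate summand $p_j$ by $p_j'$. Otherwise, (2.4) holds with some $c\le\eta$. Then (2.3) at $z_a$ must fail for some $z\in K$, and we take $y=a+z-z_a$. This proves the claim.

Choose $\ell\in X^*$ of norm one with $\ell(y-a)=\|y-a\|$, and put $t'=t-\eta\,e\otimes\ell$. Then $\|t'-t\|=\varepsilon/2$, and (3.3) gives $\xi(t'(y-a))<0$. Let $M_a$ consist of these operators $t'$ as $t$ runs through a finite $\varepsilon/2$-net of $T(z_a)$. Then $a$ does not solve $(M_a,\hat K)$, and Lemma 3.1 applies with $Z=S(T)$. □

The sets $M_a$ just constructed are generally not convex. To retain convex values, we instead thicken $K$ by a strictly convex radius function. A solution of the thickened problem then yields a second-order inequality on $K$ itself.

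**Theorem 3.4.** *In the Euclidean case, suppose that*

(i) *(A) holds;*

(ii) *every value of $T$ is regular.*

*Then there is a finite convex-valued admissible perturbation such that $\limsup_nI(T_n)\subset\operatorname{cl}F(T)$.*

*Proof.* Choose $R>0$ with $K\subset\bar B(0,R/4)$. For $0<\tau\le1/8$, define

$$\rho(a)=\tau\sqrt{R^2+\|a\|^2},\qquad\hat K=\{a\mid d(a,K)\le\rho(a)\}.$$

If $a\in\hat K$, then $\|a\|\le R/4+\tau(R+\|a\|)$, so $\|a\|\le R/2$. Thus $\hat K$ is compact, contains $K$, and satisfies $H(\hat K,K)\le2\tau R$.

Fix $a\in\hat K$, let $z=z_a$ be a nearest point of $K$, and put

$$b=z-a,\qquad q=b+\tau^2a.$$

If $\|b\|<\rho(a)$, let $Q=\mathrm{Id}$. If $\|b\|=\rho(a)$, define

$$Qw=w+\tau^2\langle a,w\rangle\frac{b}{\|b\|^2}.$$

In the latter case $\|b\|\ge\tau R$ and $Q^\top b=q$. In both cases $\|Q-\mathrm{Id}\|\le\tau/2$, so $Q$ is invertible.

*Step 1: a necessary condition.* Suppose that $a$ solves $(\{s\},\hat K)$, and let $D=\{w\mid sw\in-C\}$. We show that there is $\mu\in C^*\setminus\{0\}$ for which one of the following holds:

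(α) $s^\top\mu=0$;

(β) $\|b\|=\rho(a)$, $s^\top\mu=q$, and

$$\|v-w\|^2+2\langle b,v\rangle-2\langle q,w\rangle\ge\tau^2\|w\|^2\qquad\forall v\in K-z,\ \forall w\in D. \tag{3.4}$$

Assume that (α) holds for no such $\mu$. By separation, the range of $s$ meets $-\operatorname{int}C$. Hence the vectors $w$ with $sw\in-\operatorname{int}C$ are dense in $D$. For these vectors, $a+w\notin\hat K$. By continuity,

$$d(a+w,K)\ge\rho(a+w)\qquad\forall w\in D.$$

Taking $w=0$ gives $\|b\|=\rho(a)$. Consequently, for $v\in K-z$ and $w\in D$,

$$\|b+v-w\|^2\ge\|b\|^2+2\tau^2\langle a,w\rangle+\tau^2\|w\|^2,$$

which is (3.4).

Take $v=0$ in (3.4) and scale $w$ toward zero. We obtain $\langle q,w\rangle\le0$ on $D$. The cone $s^\top C^*$ has polar $D$, and it is closed because $C^*\cap\ker s^\top=\{0\}$. The bipolar theorem gives $q=s^\top\mu$ with $\mu\in C^*$. Since $q=Q^\top b\ne0$, we have $\mu\ne0$. This proves (β).

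*Step 2: the case $\ker T(z)\ne\{0\}$.* Choose a unit vector $v_0\in\ker T(z)$ with $\langle q,v_0\rangle\ge0$, and put

$$M_a=T(z)-\tau ev_0^\top.$$

For $s\in M_a$ and $\mu\in C^*\setminus\{0\}$, we have $\langle s^\top\mu,v_0\rangle=-\tau\langle\mu,e\rangle<0$. This excludes both (α) and (β). Thus $a$ does not solve $(M_a,\hat K)$.

*Step 3: the case $\ker T(z)=\{0\}$.* Fix $\mu_0\in\operatorname{int}C^*$, independently of $a$ and $\tau$, and let $P=\mathrm{Id}+\tau e\mu_0^\top$. Then

$$P(C)\subset C,\qquad P^\top(C^*\setminus\{0\})\subset\operatorname{int}C^*.$$

Choose $t_0\in\operatorname{ri}T(z)$ and put

$$M_a=P\big((1-\tau)T(z)+\tau t_0\big)Q.$$

Suppose that $a$ solves $(M_a,\hat K)$ with $s$. Then $s=PtQ$ for some $t\in\operatorname{ri}T(z)$. Take $\mu$ from Step 1 and put $\lambda=P^\top\mu\in\operatorname{int}C^*$, so that $s^\top\mu=Q^\top t^\top\lambda$. Regularity gives (2.5) at $z$. In case (α), we have $t^\top\lambda=0$, so $z$ is firm.

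In case (β), we have $t^\top\lambda=b$. Let $p$ satisfy $tp\in-C$, and put $w=Q^{-1}p$. Then $w\in D$, $\langle q,w\rangle=\langle b,p\rangle$, and $\|p\|\le2\|w\|$. Moreover,

$$\|v-w\|^2\le2\|v-p\|^2+2\|p-w\|^2\le2\|v-p\|^2+\frac{\tau^2}{2}\|w\|^2.$$

Substitution in (3.4) gives

$$\|v-p\|^2+\langle b,v-p\rangle\ge\frac{\tau^2}{16}\|p\|^2\qquad\text{whenever }v\in K-z,\ tp\in-C. \tag{3.5}$$

If $v\in K-z$ and $tv\in-C$, the choice $p=v$ yields $v=0$. This is the first part of (F2).

For arbitrary $v\in K-z$, let $p$ be its orthogonal projection onto $\ker t$. Then $\langle b,p\rangle=0$ and $\|p\|^2=\|v\|^2-\|v-p\|^2$. Also, $\|v-p\|\le\Gamma\|tv\|$ for some $\Gamma>0$ depending only on $t$. Therefore (3.5) gives

$$\langle\lambda,tv\rangle+\Big(1+\frac{\tau^2}{16}\Big)\Gamma^2\|tv\|^2\ge\frac{\tau^2}{16}\|v\|^2.$$

Thus (F2) holds, and $z$ is again firm.

*Step 4: conclusion.* All sets $M_a$ are compact and convex. Since $T(K)$ is bounded, $H(M_a,T(z_a))=O(\tau)$ uniformly in $a$. Also, $\|a-z_a\|\le2\tau R$. Taking $\tau$ small, we can apply Lemma 3.1 with $Z=F(T)$. □

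**Remark 3.5.** Suppose that (A) holds, $\dim Y<\infty$ and $\dim X=\infty$. Then even convex values preserve no solution, which explains the restriction to finite-dimensional $X$ in Theorem 3.4.

Indeed, let $\eta=\varepsilon/\|e\|$. A unit vector $v$ in the common kernel of a finite $\eta/2$-net of $T(K)$ satisfies $\|tv\|<\eta$ for all $t\in T(K)$. Choose $\ell$ with $\|\ell\|=\ell(v)=1$, and let $\hat K=K+\{0,\varepsilon v\}$. Fixing one representation of each point, use $T(z)-\eta\,e\otimes\ell$ at $z$ and $T(z)+\eta\,e\otimes\ell$ at $z+\varepsilon v$. Lemma 3.1 applies with $Z=\emptyset$.

## 4. Painlevé–Kuratowski lower convergence of the solution sets

We now show that sharp and firm solutions do survive. Assumption (A) is used only where it is stated.

**Lemma 4.1.** *Let $x\in S(T)$. There is $\Gamma>0$ such that every admissible perturbation satisfies $d(x,I(T_n))\le\Gamma h_n$ for all large $n$.*

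*Proof.* Take $t,\ell,c$ from Definition 2.4. Put $\eta=c/(2+2\|\ell\|)$ and $\delta=\min\{c,\eta c\}$. Consider the closed convex cone

$$D=\{v\mid c\|v\|\le\ell(v),\ \ \xi(tv)\le\eta\ell(v)\}.$$

By (2.4) and the choice of $\eta$,

$$\xi(tv)<\delta\|v\|\ \Longrightarrow\ v\in D\ \Longrightarrow\ \xi(tv)\le\frac c2\|v\|. \tag{4.1}$$

Choose $a_n\in K_n$ with $\|a_n-x\|\le2h_n$, and let $A_n=K_n\cap(a_n+D)$. For $y\in A_n$, choose $z\in K$ with $\|y-z\|\le2h_n$. Then (2.3) and (4.1) give

$$c(\|y-a_n\|-4h_n)\le\xi(t(z-x))\le\frac c2\|y-a_n\|+4h_n\|t\|.$$

Hence $A_n\subset\bar B(x,\Gamma h_n)$, where $\Gamma=10+8\|t\|/c$.

The set $A_n$ is nonempty, complete and bounded. Ekeland's principle [16], applied to $-\ell$, provides $u_n\in A_n$ such that

$$\ell(y-u_n)<c\|y-u_n\|\qquad\forall y\in A_n\setminus\{u_n\}.$$

If $y\in K_n$ and $y-u_n\in D$, then $y\in A_n$, and this inequality forces $y=u_n$. By (4.1),

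$$\xi(t(y-u_n))\ge\delta\|y-u_n\|\qquad\forall y\in K_n.$$

Since $u_n\to x$, condition (2.2) gives $t_n\in T_n(u_n)$ with $\|t_n-t\|\le\delta$ for large $n$. Then $u_n$ is a solution with $t_n$. □

**Lemma 4.2.** *Let $M$ be a compact convex set of matrices, $t\in\operatorname{ri}M$ and $\lambda\in\operatorname{int}C^*$. Suppose that*

(i) *$N(M,t,\lambda)=\{0\}$;*

(ii) *the sets $M_n$ are convex and $M\subset\liminf_nM_n$;*

(iii) *$\nu_n\to t^\top\lambda$.*

*Then, for large $n$, there are $t_n\in M_n$ and $\lambda_n\in\operatorname{int}C^*$ such that $t_n^\top\lambda_n=\nu_n$ and $(t_n,\lambda_n)\to(t,\lambda)$.*

*Proof.* Choose $s_0,\dots,s_k\in M$ that affinely span the affine hull of $M$ and satisfy $t=\sum_j\bar\theta_js_j$, where $\bar\theta_j>0$ and $\sum_j\bar\theta_j=1$. Consider the map

$$(\theta,\mu)\longmapsto\Big(\sum_j\theta_js_j\Big)^{\!\top}\mu,\qquad\sum_j\theta_j=1,\quad\mu\in\mathbb R^m.$$

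A vector $v$ is orthogonal to the range of its derivative at $(\bar\theta,\lambda)$ exactly when $tv=0$ and $\langle\lambda,(s-t)v\rangle=0$ for all $s\in M$. By (i), the derivative is surjective.

Choose $s_{j,n}\in M_n$ with $s_{j,n}\to s_j$. Apply the implicit function theorem, treating the matrices $s_j$ and the right-hand side as parameters. It gives $(\theta_n,\lambda_n)\to(\bar\theta,\lambda)$ such that $t_n=\sum_j\theta_{j,n}s_{j,n}$ satisfies $t_n^\top\lambda_n=\nu_n$. For large $n$, the weights are positive and $\lambda_n\in\operatorname{int}C^*$. Convexity gives $t_n\in M_n$. □

**Lemma 4.3.** *In the Euclidean case, let $x\in F(T)$. There is $\Gamma>0$ such that every convex-valued admissible perturbation satisfies $d(x,I(T_n))\le\Gamma h_n^{1/2}$ for all large $n$.*

*Proof.* Take $t,\lambda$ from Definition 2.5. If (F1) holds, let $u_n$ be a point of $K_n$ nearest to $x$. Lemma 4.2, with $M_n=T_n(u_n)$ and $\nu_n=0$, shows that $u_n\in I(T_n)$ for large $n$. Since $\|u_n-x\|\le h_n$, the estimate follows.

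Suppose that (F2) holds. Choose $r>0$ such that (2.6) is valid on $K\cap\bar B(x,2r)$, and define

$$\psi(y)=\langle\lambda,t(y-x)\rangle+\beta\|t(y-x)\|^2-\frac\kappa2\|y-x\|^2.$$

Then $\psi(x)=0$ and $\psi(y)\ge\frac\kappa2\|y-x\|^2$ on that set. Let $\Gamma_0$ be a Lipschitz constant for $\psi$ on $\bar B(x,2r)$.

When $h_n\le r$, let $u_n$ minimize $\psi$ on $K_n\cap\bar B(x,r)$. Comparison with a point nearest to $x$ gives $\psi(u_n)\le\Gamma_0h_n$. A point $z_n\in K$ nearest to $u_n$ therefore satisfies $\frac\kappa2\|z_n-x\|^2\le2\Gamma_0h_n$. Hence

$$\|u_n-x\|\le h_n+2\sqrt{\Gamma_0h_n/\kappa}. \tag{4.2}$$

In particular, $\nabla\psi(u_n)\to t^\top\lambda$. Lemma 4.2 provides $t_n\in T_n(u_n)$ and $\lambda_n$ with

$$t_n^\top\lambda_n=\nabla\psi(u_n),\qquad(t_n,\lambda_n)\to(t,\lambda).$$

Since $\lambda\in\operatorname{int}C^*$, there is $\gamma>0$ such that $\langle\lambda_n,w\rangle\le-\gamma\|w\|$ for all $w\in-C$ and all large $n$.

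Suppose that, along a subsequence, there are $y_n\in K_n$ with $v_n=y_n-u_n\ne0$ and $t_nv_n\in-C$. The sequence $y_n$ is bounded. Each cluster point $y$ lies in $K$ and satisfies $t(y-x)\in-C$, so it equals $x$ by (F2). Thus $y_n\to x$ and $v_n\to0$. Since $\psi$ is quadratic, for large $n$ we obtain

$$\begin{aligned}
0&\le\psi(y_n)-\psi(u_n)=\langle\lambda_n,t_nv_n\rangle+\beta\|tv_n\|^2-\frac\kappa2\|v_n\|^2\\
&\le\big(2\beta\|t_nv_n\|-\gamma\big)\|t_nv_n\|+\Big(2\beta\|t_n-t\|^2-\frac\kappa2\Big)\|v_n\|^2<0.
\end{aligned}$$

This contradiction shows that $u_n\in I(T_n)$ for large $n$. Now (4.2) gives the estimate. □

The first of our two main theorems concerns a given perturbation.

**Theorem 4.4.** *Let $(T_n,K_n)$ be admissible, and suppose that either*

(i) *$Z=S(T)$; or*

(ii) *$Z=F(T)$, the Euclidean case holds, and the perturbation is convex-valued.*

*Then*

$$\operatorname{cl}Z\subset\liminf_nI(T_n). \tag{4.3}$$

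*For each $x\in Z$, the distance $d(x,I(T_n))$ is $O(h_n)$ in case (i) and $O(h_n^{1/2})$ in case (ii). If $K$ is bounded, then $I(T)\subset\liminf_nI(T_n)$ if and only if $(H_g)$ holds locally at every point of $I(T)\setminus\operatorname{cl}Z$.*

*Proof.* The estimates are Lemmas 4.1 and 4.3. They imply (4.3), since the lower limit is closed.

Let $K$ be bounded, and let $x\in I(T)$ be a solution with $t$. Choose $x_n\in K_n$ and $t_n\in T_n(x_n)$ with $x_n\to x$ and $t_n\to t$. Each point of $K_n$ is within $2h_n$ of a point of $K$, so

$$0\ge g_n(x_n)\ge-\|t_n-t\|\operatorname{diam}K_n-\|t\|\big(2h_n+\|x_n-x\|\big)\longrightarrow0.$$

If $(H_g)$ holds locally at $x$, then for each $\varepsilon>0$ we must have $x_n\in U(I(T_n),\varepsilon)$ for large $n$. Hence $x\in\liminf_nI(T_n)$.

Conversely, if $x\in\liminf_nI(T_n)$, then $B(x,\varepsilon/2)\subset U(I(T_n),\varepsilon)$ for large $n$. The local condition therefore holds with $r=\varepsilon/2$. □

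**Remark 4.5.** Theorem 4.4 contains Theorem 2.3. Its last assertion is an elementary localization of the argument in [8]; the substantial part is (4.3).

The extension is strict even on the real line. Take $C=\mathbb R_+$, $e=1$, $K=K_n=[0,1]$, $T\equiv\{1\}$ and $T_n\equiv[1/n,1]$. The only solution, $0$, is sharp. However, $I(T_n)=\{0\}$ and $g_n(y)=-y/n$, so $(H_g)$ fails.

The second main theorem shows that (4.3) is best possible for each problem satisfying its assumptions.

**Theorem 4.6.** *Suppose that (A) holds.*

(a) *The points belonging to $\liminf_nI(T_n)$ for every admissible perturbation are exactly those of $\operatorname{cl}S(T)$. Some finite admissible perturbation satisfies $I(T_n)\xrightarrow{\rm P.K.}\operatorname{cl}S(T)$. In particular, $I(T)\subset\liminf_nI(T_n)$ for every admissible perturbation if and only if $S(T)$ is dense in $I(T)$.*

(b) *In the Euclidean case, suppose also that the values of $T$ are regular. Then the assertions in (a) hold with $F(T)$ in place of $S(T)$ and convex-valued admissible perturbations in place of admissible perturbations.*

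*Proof.* Every perturbation in the relevant class satisfies (4.3). Theorems 3.3 and 3.4 provide a finite perturbation in that class with $\limsup_nI(T_n)\subset\operatorname{cl}Z$, where $Z=S(T)$ or $Z=F(T)$, respectively. For this perturbation, both limits equal $\operatorname{cl}Z$. All assertions follow. □

**Remark 4.7.** After its first term is replaced by $(T,K)$, a finite admissible perturbation satisfies all the compactness, semicontinuity and convergence assumptions of Theorem 2.3. If $Z\ne\emptyset$, its solution sets are nonempty for large $n$.

If $Z=\emptyset$, our construction gives $I(T_n)=\emptyset$. Nonemptiness can be restored by adjoining the zero operator to $T_n(y_n)$ at one point $y_n$, and taking the convex hull in case (b). This preserves (2.2) and gives $I(T_n)=\{y_n\}$, where $y_n$ may tend to any prescribed point of $K$. Thus, when (A) holds and $K$ has more than one point, the density conditions say exactly when $(H_g)$ can be deleted from Theorem 2.3.

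The density conditions hold for large classes of nonmonotone problems.

**Corollary 4.8.** *In the Euclidean case, let $C=\mathbb R^m_+$ and $T=T^1\times\dots\times T^m$. Suppose that $W(x)=\operatorname{conv}\bigcup_iT^i(x)$ has nonempty interior for every $x\in K$. Let $T^{(p)}$ be obtained by adding $p\in\mathbb R^d$ to every row.*

(a) *If $T$ is single-valued, then for almost every $p$, lower convergence holds for every admissible perturbation of $(T^{(p)},K)$.*

(b) *If $T$ is continuous and $K$ is a strictly convex body, then for almost every $p$, lower convergence holds for every convex-valued admissible perturbation of $(T^{(p)},K)$.*

*Proof.* Take $e=(1,\dots,1)$. Put $E_x=\{p\mid x\in I(T^{(p)})\}$, and let $Z_p$ be $S(T^{(p)})$ in case (a) and $F(T^{(p)})$ in case (b). We first show that $E_x$ is convex with nonempty interior, and that

$$p\in\operatorname{int}E_x\ \Longrightarrow\ x\in\operatorname{cl}Z_p. \tag{4.4}$$

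In case (a), $E_x$ is defined by the inequalities

$$\max_i\langle T^i(x),v\rangle+\langle p,v\rangle\ge0\qquad\forall v\in K-x.$$

It is convex and contains $-W(x)$. An interior point $p$ gives (2.3). The matrix $T^{(p)}(x)$ is injective because its rows affinely span $\mathbb R^d$, so $x$ is sharp.

In case (b), separation gives $E_x=N_x-W(x)$, where $N_x=\{\nu\mid\langle\nu,y-x\rangle\ge0\ \forall y\in K\}$. If $p\in\operatorname{int}E_x$, there is $\nu\in N_x\cap\operatorname{int}(W(x)+p)$. By the formula for the relative interior of a convex hull [18, Theorem 6.9], every vector in $\operatorname{int}(W(y)+p)$ has the form $t^\top\lambda$ with $t\in\operatorname{ri}T^{(p)}(y)$ and $\lambda\in\operatorname{int}\mathbb R^m_+$. Proposition 2.7 gives (2.5) for each such pair. Thus $x$ is firm if $\nu=0$.

If $\nu\ne0$, then $x$ is the unique minimizer of $\langle\nu,\cdot\rangle$ on $K$. Let $x_\kappa$ minimize $\langle\nu,y\rangle-\kappa\|y-x\|^2$ on $K$, and put $\nu_\kappa=\nu-2\kappa(x_\kappa-x)$. Then $(x_\kappa,\nu_\kappa)\to(x,\nu)$ as $\kappa\downarrow0$, and

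$$\langle\nu_\kappa,y-x_\kappa\rangle\ge\kappa\|y-x_\kappa\|^2\qquad\forall y\in K.$$

By continuity, $\nu_\kappa\in\operatorname{int}(W(x_\kappa)+p)$ for small $\kappa$. Hence $x_\kappa$ is firm by (F2), which proves (4.4).

For each $V$ in a countable base of $K$, let $O_V=\bigcup_{x\in V}\operatorname{int}E_x$. By convexity of the $E_x$, the open set $O_V$ has positive lower density at every point of $\bigcup_{x\in V}E_x$. The Lebesgue density theorem shows that $\bigcup_{x\in V}E_x\setminus O_V$ is null.

For $p$ outside these countably many null sets, (4.4) shows that every $V$ meeting $I(T^{(p)})$ meets $\operatorname{cl}Z_p$. Thus $Z_p$ is dense in $I(T^{(p)})$, and Theorem 4.4 applies. □

We close with three examples. The first exhibits a stable solution that linear scalarization does not detect.

**Example 4.9.** Let $C=\mathbb R^2_+$ and

$$K=\{y\in[-1,1]^3\mid y_3\ge y_2^2-y_1^2\},\qquad T^1\equiv\{(3,\sigma,1)\mid|\sigma|\le1\},\qquad T^2\equiv\{(-3,0,1)\}.$$

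Let $t$ correspond to $\sigma=0$, and let $\lambda=(1/2,1/2)$. The possible rows span $\mathbb R^3$, so (2.5) holds. For $y\in K\setminus\{0\}$, the larger component of $ty$ is $3|y_1|+y_3>0$. Moreover,

$$\langle\lambda,ty\rangle+\|ty\|^2=y_3+18y_1^2+2y_3^2\ge\|y\|^2\qquad\forall y\in K.$$

Thus $0$ is firm and survives all convex-valued admissible perturbations.

The points $(\pm1,0,-1)$ belong to $K$, and every function $\langle\mu,s\,\cdot\rangle$ with $s\in T(0)$ and $\mu\in C^*\setminus\{0\}$ is negative at their midpoint. Hence $0$ solves no linearly scalarized problem. There are no sharp solutions, since $m<d$.

The order $1$ in Lemma 4.1 is optimal, as translations of $K$ show. The order $1/2$ in Lemma 4.3 is also optimal.

**Example 4.10.** Let $C=\mathbb R_+$, let $K$ be the closed unit disc, and let $T$ and $T_n$ have the constant value $[-1,1]\times\{1\}$. The solutions are the points $-(\sigma,1)/\sqrt{1+\sigma^2}$ with $|\sigma|\le1$. Those with $|\sigma|<1$ are firm, and none is sharp. Hence $(H_g)$ can be removed for convex-valued perturbations, but not for general ones.

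Put $\delta_n=1/(n+1)$ and

$$K_n=\{y\in K\mid|y_1|\ge\delta_n\ \text{ or }\ y_2\ge-1+\delta_n^2\}.$$

Then $h_n\le\delta_n^2$. A point of $K_n$ with $|y_1|<\delta_n$ lies strictly above the chord joining the points $(\pm\delta_n,-\sqrt{1-\delta_n^2})\in K_n$, so it is not a solution. Therefore $d((0,-1),I(T_n))\ge\delta_n\ge h_n^{1/2}$.

Finally, regularity cannot be omitted from Theorem 4.6(b).

**Example 4.11.** Let $d=m=3$, $C=\mathbb R^3_+$, $K=\bar B(0,1)$ and $\lambda_0=(1,1,1)$. Choose a basis $f_1,f_2,f_3$ with $f_1,f_2\perp\lambda_0$. Define $Jf_1=0$, $Jf_2=f_1$ and $Jf_3=f_2$, and let

$$T\equiv\{J+\sigma\,\mathrm{Id}\mid|\sigma|\le1\}.$$

Then $\det(J+\sigma\,\mathrm{Id})=\sigma^3$, and $\ker J^\top$ is spanned by $\lambda_0$.

Consider a convex-valued admissible perturbation and points $x_n\in K_n$ with $x_n\to x\in K$. The sets $T_n(x_n)$ contain segments whose endpoints tend to $J\pm\mathrm{Id}$. For large $n$, these segments contain singular matrices $t_n$, and necessarily $t_n\to J$. Thus $\ker t_n^\top$ eventually contains a strictly positive vector, and $x_n\in I(T_n)$. Every point of $K$ therefore survives.

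However, an interior point of $K$ can be a solution only with $t=J$. Since $Jf_1=0$, condition (F2) fails there. Condition (F1) forces $\lambda$ to be a multiple of $\lambda_0$, and then $f_1$ violates (2.5). Hence $\operatorname{cl}F(T)$ lies in the boundary of $K$.
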